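# Attribute noise of unknown rates: a sharp threshold at π

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification when each of $n$ binary attributes is flipped independently, at its own unknown rate of at most $p$ (Asy-In attribute noise). We ask what fraction of the optimal clean advantage over random guessing a learning scheme can retain, and find a sharp threshold at $np=\pi$. Below it, a randomized linear classifier retains a constant fraction on every distribution, in every dimension. Above it, every scheme retains only an exponentially small fraction in the worst case, even with unlimited data. For noiseless labels, the minimax clean risk tends to $1/2$ if and only if $np\ge\pi$. For linearly separable data, it tends to $1/2$ whenever $np\to\infty$.

## 1 Introduction

A classifier trained on noisy attributes is often meant to be used on clean ones. Petety, Tripathi and Hemachandra (2019) asked which loss functions allow this without knowledge of the noise rates. They showed that squared loss, with origin passing linear classifiers, is robust when all attributes flip together, but not when they flip independently. They left open which losses are robust in the second model, and suggested that the dimension has a role.

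Some concept classes can be learnt when the rates are known (Shackelford and Volper 1988; Decatur and Gennaro 1995). For unknown rates of at most $p$, Goldman and Sloan (1995) showed that an error of order $p$ is unavoidable. The closest later work is that of Cheraghchi et al. (2021). They rule out even short lists of hypotheses at error $1/4-o(1)$ for parities, and at error of order $\sqrt p$ for majorities. These bounds leave open whether a scheme can always stay well away from random guessing.

Our contribution is to locate the point where this stops being possible. The lower bounds hold for every scheme, and hence for every loss function. Like the two earlier lower bounds, they move noise between the clean distribution and the channel. The further ingredient is that a mixture of noise operators can have all its eigenvalues bounded away from zero and still be nearly singular in $\ell_1$. This is an instance of the Wiener–Pitt phenomenon (see Nikolski 1999), and we determine where it begins.

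## 2 Problem description

Let $D$ be a distribution on $\{-1,1\}^n\times\{-1,1\}$. Under **Asy-In noise**, attribute $j$ is flipped independently with probability $p_j$ and the label is kept. This gives the corrupted distribution $\tilde D$. The learner knows only that all $p_j$ lie in $[a,b]$, where $0\le a<b<1/2$. Define

$$t(p)=-\tfrac12\ln(1-2p),\qquad \lambda=n\,\big(t(b)-t(a)\big).$$

For $[a,b]=[0,p]$ with $p\to0$, we have $\lambda=(1+o(1))np$.

Classifiers take values in $\{-1,1\}$. Let $\mathcal H$ be the class of all classifiers, and $\mathcal H_{lin}$ the class of those of the form $\operatorname{sign}(\boldsymbol\beta\cdot\mathbf x+c)$. A class is **symmetric** if it is closed under negating the output and under negating any one attribute. Both $\mathcal H$ and $\mathcal H_{lin}$ are symmetric.

For a possibly randomized classifier $f$, let $R_D(f)$ be its expected $0$-$1$ risk and $\mathrm{Adv}_D(f)=1-2R_D(f)$ its advantage. A **scheme** $\mathcal A$ maps $\tilde D$ to a randomized classifier. This includes algorithms that see only a sample from $\tilde D$.

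**Definition 1.** The *robustness ratio* $\rho_{\mathcal C}$ of a symmetric class $\mathcal C$ is the supremum of all $\rho\le1$ for which some scheme with outputs in $\mathcal C$ satisfies

$$\mathrm{Adv}_D(\mathcal A(\tilde D))\ge\rho\,\max_{f\in\mathcal C}\mathrm{Adv}_D(f)$$

for every $D$ and all rates in $[a,b]$.

A scheme that is optimal on clean data is robust in the sense of Petety et al. exactly when it achieves $\rho=1$.

## 3 Attribute noise robust schemes

Exact robustness of $0$-$1$ loss already fails in dimension two. Adding one attribute to the first example of Petety et al. shows that their Theorem 2 does not hold as stated.

**Example 1.** Let $y=x_2$ with $\Pr[x_2=1]=1/4$, let $x_1$ be an independent fair bit, and let $p_1=p_2=0.4$. Labels $+1$ and $-1$ have masses $0.15$ and $0.3$ on $\tilde x_2=1$, and masses $0.1$ and $0.45$ on $\tilde x_2=-1$. So every minimizer of the corrupted $0$-$1$ risk, such as $\operatorname{sign}(x_2-2)$, predicts $-1$ everywhere. Its clean risk is $1/4$, while the optimum is $0$.

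A constant robustness ratio is nevertheless attainable when $\lambda<\pi$. All proofs are in the Supplementary material.

**Theorem 1.** *Let $\mathcal C$ be symmetric. If $\lambda<\pi$, then for every $n$,*

$$\rho_{\mathcal C}\ \ge\ \rho_0:=e^{-\lambda/2}\,\frac{\pi-\lambda}{\pi+\lambda}.$$

*If also $a=0$ and $\mathcal C$ has VC dimension $d$, then $O((d+\ln(1/\eta))/\epsilon^2)$ corrupted examples suffice to obtain advantage $\rho_0\max_{f\in\mathcal C}\mathrm{Adv}_D(f)-\epsilon$ with probability $1-\eta$.*

*For every $\lambda$, we have $\rho_{\mathcal C}\ge 2^{-n/2}e^{-\lambda}$.*

Next, we show that $\pi$ cannot be replaced by any larger number. Call clean distributions **confusable** if suitable rates in $[a,b]$ turn them all into exactly the same corrupted distribution. Put

$$J=\frac12\int_{\mathbb R}\frac{\big(1+\sin(\lambda\omega/n)\big)^{n/2}}{\cosh(\pi\omega/2)}\,d\omega .$$

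**Theorem 2.** *For even $n$ there are confusable $D_1,D_2$ such that:*

1. *On each $D_i$, the Bayes classifier has advantage at least $e^{-\lambda}$, and some linear classifier has advantage at least $e^{-\lambda}/n^2$.*
2. *Every randomized classifier has advantage at most $1/J$ on one of $D_1,D_2$.*

*Hence $\rho_{\mathcal H}\le e^\lambda/J$ and $\rho_{\mathcal H_{lin}}\le n^2e^\lambda/J$. Moreover:*

- *for fixed $\lambda<\pi$, $\ \liminf_{n\to\infty}J\ge 1/\cos(\lambda/2)$;*
- *for $\lambda=\pi$, $\ J\ge\sqrt n/9$;*
- *for $\lambda>\pi$ and $\kappa=1-\pi/\lambda$, $\ J\ge \frac{n\kappa}{2\lambda}\,e^{3\kappa^2n/16}$.*

**Remark 1.** Fix $\lambda$ and let $n$ grow. For both $\mathcal H$ and $\mathcal H_{lin}$, the robustness ratio is $\Theta(1)$ if $\lambda<\pi$ and $e^{-\Theta(n)}$ if $\lambda>\pi$. (For odd $n$, add a constant attribute.) Below the threshold, $\rho_{\mathcal H}$ is asymptotically within absolute constant factors of $\pi-\lambda$.

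**Remark 2.** The theorems also say how accurately constant noise rates must be known. If each rate is known to lie in $[p-\Delta,p+\Delta]$, the threshold is at $\Delta\sim\pi(1-2p)/(2n)$.

The labels in Theorem 2 are not a function of the attributes. Requiring this does not move the threshold.

**Theorem 3.** *Fix $\lambda>\pi$ and $\eta>0$. For all large $n$ there are confusable $D_1,D_2$, both of Bayes risk $0$, such that every randomized classifier has risk at least $1/2-\eta$ on one of them.*

*The same conclusion holds for $\lambda=\pi$.*

**Remark 3.** For $\lambda<\pi$, Theorem 1 gives risk at most $(1-\rho_0)/2$ on every distribution of Bayes risk $0$. So the minimax risk over these distributions tends to $1/2$ if and only if $\lambda\ge\pi$. When $a=0$, more than a fifth of the training examples in our construction are entirely uncorrupted.

Finally, linear separability does not protect against large $\lambda$.

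**Theorem 4.** *There is an absolute constant $C$ such that, for each fixed $\lambda\ge1$ and all large $n$, every scheme has risk at least $1/2-C\lambda^{-1/14}$ for some rates in $[a,b]$ and some $D$ that an origin passing linear classifier separates perfectly.*

Shrinking $[a,b]$ can only help the learner. So the minimax risk on separable data is $1/2-o(1)$ whenever $[a,b]=[0,p]$ and $np\to\infty$.

## 4 Looking forward

The scheme of Theorem 1 is randomized and optimizes corrected $0$-$1$ risks, and we do not know an efficient version of it. The order of $\rho_{\mathcal H}$ at $\lambda=\pi$ is also open, as we prove only $O(n^{-1/2})$. For linearly separable data, Theorems 1 and 4 do not decide whether the limiting minimax risk reaches $1/2$ at a finite $\lambda$.

## References

- Cheraghchi, M., Grigorescu, E., Juba, B., Wimmer, K., and Xie, N. (2021). List learning with attribute noise. *AISTATS*, PMLR 130:2215–2223.
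- Decatur, S. and Gennaro, R. (1995). On learning from noisy and incomplete examples. *COLT*.
- Goldman, S. and Sloan, R. (1995). Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 14:70–84.
- Nikolski, N. (1999). In search of the invisible spectrum. *Ann. Inst. Fourier*, 49(6):1925–1998.
- Petety, A., Tripathi, S., and Hemachandra, N. (2019). Attribute noise robust binary classification. arXiv:1911.07875.
- Shackelford, G. and Volper, D. (1988). Learning $k$-DNF with noise in the attributes. *COLT*.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- van Rooyen, B. and Williamson, R. (2015). Learning in the presence of corruption. arXiv:1504.00091.

# Supplementary material

## A Proofs

### A.1 Notation

Write $D^y(\mathbf x)=D(\mathbf x,y)$ and $\nu_D=D^+-D^-$. Identify a randomized classifier with its mean $f:\{-1,1\}^n\to[-1,1]$. Then $\mathrm{Adv}_D(f)=\langle f,\nu_D\rangle=\sum_{\mathbf x}f(\mathbf x)\nu_D(\mathbf x)$. For symmetric $\mathcal C$, the quantity $\|v\|_{\mathcal C}=\max_{f\in\mathcal C}\langle f,v\rangle$ is a seminorm, and $\|v\|_{\mathcal H}=\|v\|_1$.

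Let $\delta$ be the point mass at the all-ones vector. Let $F_j$ act on functions by flipping attribute $j$, and let $F_S=\prod_{j\in S}F_j$. These operators span a commutative algebra. For $M=\sum_Sc_SF_S$, put

$$\|M\|=\sum_S|c_S|=\|M\delta\|_1.$$

This norm is submultiplicative. Each $F_S$ preserves $\|\cdot\|_{\mathcal C}$, so for real $M$,

$$\|Mv\|_{\mathcal C}\le\|M\|\,\|v\|_{\mathcal C}.\tag{1}$$

Since $(1-p)I+pF_j=e^{t(p)(F_j-I)}$, Asy-In noise acts on each $D^y$ by

$$T=\exp\Big(\sum_jt_j(F_j-I)\Big),\qquad t_j=t(p_j).$$

We call $t_j$ the *intensity* on attribute $j$. Note that $\|T\|=1$ and $\|T^{-1}\|\le e^{2\sum_j t_j}$.

The lower bounds use intensities in $[0,\lambda/n]$. Adding $t(a)$ to every intensity then puts the rates in $[a,b]$, and keeps equal corrupted distributions equal.

### A.2 Proof of Theorem 1

Let $\mathcal L$ be the set of operators $\sum_j\theta_jF_j$ with real $|\theta_j|\le\lambda/(2n)$. The main step is the following bound. Its proof combines three classical arguments: the Schur test, the Poisson kernel proof of von Neumann's inequality, and Carathéodory's coefficient estimate.

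**Lemma 1.** *Let $K=\sum_l\alpha_le^{L_l}$ be a finite convex combination with all $L_l\in\mathcal L$. If $\lambda<\pi$, then $\|K^{-1}\|\le(\pi+\lambda)/(\pi-\lambda)$.*

*Proof.* Put $V_l=(2/\lambda)L_l$ and

$$G(z)=\sum_l\alpha_l\exp\big(\tfrac\pi2zV_l\big)=\sum_{k\ge0}G_kz^k.$$

Then $G_0=I$ and $K=G(\lambda/\pi)$. Let $\sum_kC_kz^k$ be the formal inverse of $G$, so $C_0=I$. We claim that $\|C_k\|\le2$ for $k\ge1$. Given this, the inverse series converges for $|z|<1$, and

$$\|K^{-1}\|\le1+2\sum_{k\ge1}(\lambda/\pi)^k=\frac{\pi+\lambda}{\pi-\lambda}.$$

*Step 1: weighted spaces.* Let $P=\frac1n\sum_jF_j$ and $\mu_k=P^k\delta$, which is a probability vector. Let $E_k$ be the Hilbert space of complex functions vanishing outside $\operatorname{supp}\mu_k$, with

$$\|v\|_{(k)}^2=\sum_{\mathbf x}|v(\mathbf x)|^2/\mu_k(\mathbf x),$$

where $0/0=0$. Cauchy–Schwarz gives $\|v\|_1\le\|v\|_{(k)}$. The coefficients of $V_l$ have modulus at most $1/n$, so for $v\in E_k$ it also gives, pointwise,

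$$|V_lv|^2\le(P|v|)^2\le\mu_{k+1}\cdot P\big(|v|^2/\mu_k\big).$$

Since $P$ preserves sums, each $V_l$ is a contraction from $E_k$ to $E_{k+1}$.

*Step 2: positivity.* Fix $k\ge1$. On $E_0\oplus\dots\oplus E_k$, define the nilpotent contractions

$$W_l(v_0,\dots,v_k)=(0,V_lv_0,\dots,V_lv_{k-1}).$$

For $W=W_l$ and real $\phi$, let $R=(I-e^{-\mathrm i\phi}W)^{-1}$ and

$$\Pi(\phi)=R+R^*-I=R^*(I-W^*W)R\succeq0 .$$

Expanding $R$ shows that $\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ir\phi}\Pi(\phi)\,d\phi=W^r$ for all integers $r\ge0$. Therefore

$$\exp\big(\tfrac\pi2W\big)=\frac1{2\pi}\int_0^{2\pi}\exp\big(\tfrac\pi2e^{\mathrm i\phi}\big)\,\Pi(\phi)\,d\phi .$$

The scalar factor has argument $\frac\pi2\sin\phi$, so its real part is nonnegative. Hence $\mathbf G=\sum_l\alpha_l\exp(\frac\pi2W_l)$ has positive semidefinite Hermitian part $\operatorname{Re}\mathbf G$.

*Step 3: the coefficient bound.* Both $G_r$ and $C_r$ are homogeneous polynomials of degree $r$ in the $V_l$, so they map $E_s$ to $E_{s+r}$. The operator $\mathbf G$ is block lower triangular with $(r,s)$ block $G_{r-s}$. It is therefore invertible, and its inverse has blocks $C_{r-s}$. Also,

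$$\operatorname{Re}\mathbf G^{-1}=\mathbf G^{-1}(\operatorname{Re}\mathbf G)(\mathbf G^{-1})^*\succeq0.$$

Testing this on $v=(\delta,0,\dots,0,-\frac12C_k\delta)$ gives

$$0\le\operatorname{Re}\langle\mathbf G^{-1}v,v\rangle=1-\tfrac14\|C_k\delta\|_{(k)}^2 .$$

Thus $\|C_k\|=\|C_k\delta\|_1\le\|C_k\delta\|_{(k)}\le2$. ∎

*Proof of Theorem 1.* Let $N$ be the noise operator with intensity $t_0=(t(a)+t(b))/2$ on every attribute. Taking $\theta_j=t_0-t_j$ shows that each noise operator $T$ with rates in $[a,b]$ satisfies

$$T^{-1}=c\,e^{L}N^{-1}\quad\text{for some }c>0\text{ and }L\in\mathcal L.\tag{2}$$

Given a real function $v$, the scheme sets $u=N^{-1}v$ and returns

$$\hat f\in\arg\max_{f\in\operatorname{conv}\mathcal C}\ \min_{L\in\mathcal L}\ \langle f,e^Lu\rangle .$$

This is a worst-case form of the usual correction that inverts a known channel (van Rooyen and Williamson 2015).

Let $\mathcal K$ be the convex hull of $\{e^L:L\in\mathcal L\}$, which is compact. Each $K\in\mathcal K$ is a symmetric matrix with eigenvalues at least $e^{-\lambda/2}$. So

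$$\Gamma:=\max_{K\in\mathcal K}\|K^{-1}\|\le 2^{n/2}\max_{K\in\mathcal K}\|K^{-1}\delta\|_2\le2^{n/2}e^{\lambda/2}.$$

If $\lambda<\pi$, Lemma 1 gives $\Gamma\le(\pi+\lambda)/(\pi-\lambda)$. By the minimax theorem and (1), every $L\in\mathcal L$ satisfies

$$\langle\hat f,e^Lu\rangle\ge\min_{K\in\mathcal K}\|Ku\|_{\mathcal C}\ge\frac{\|u\|_{\mathcal C}}{\Gamma}\ge\frac{e^{-\lambda/2}}{\Gamma}\,\|e^Lu\|_{\mathcal C}.$$

By (2), for every admissible $T$,

$$\langle\hat f,T^{-1}v\rangle\ge\frac{e^{-\lambda/2}}{\Gamma}\,\|T^{-1}v\|_{\mathcal C}.\tag{3}$$

Taking $v=\nu_{\tilde D}=T\nu_D$ proves both bounds on $\rho_{\mathcal C}$.

Given $m$ examples, take $v$ to be the empirical version of $\nu_{\tilde D}$. Uniform convergence for VC classes (Shalev-Shwartz and Ben-David 2014, Theorem 6.8) gives, with probability $1-\eta$,

$$\|v-\nu_{\tilde D}\|_{\mathcal C}=O\Big(\sqrt{(d+\ln(1/\eta))/m}\Big).$$

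For $a=0$ and $\lambda<\pi$ we have $\|T^{-1}\|\le e^{2\pi}$. So (1) and (3) yield

$$\langle\hat f,\nu_D\rangle\ge\rho_0\|\nu_D\|_{\mathcal C}-2e^{2\pi}\|v-\nu_{\tilde D}\|_{\mathcal C}.\qquad∎$$

### A.3 Proof of Theorem 2

*Construction.* Split the attributes into halves $A$ and $B$, with $\sigma_j=1$ on $A$ and $\sigma_j=-1$ on $B$. Let $T_A$ have intensity $\lambda/n$ on $A$ and zero elsewhere, and define $T_B$ likewise. Put

$$\tau=\frac{\lambda}{2n},\qquad L=\tau\sum_j\sigma_jF_j,\qquad N=\exp\Big(\tau\sum_j(F_j-I)\Big).$$

Since $\sum_j\sigma_j=0$, we have $T_A=Ne^L$ and $T_B=Ne^{-L}$. Define

$$h=N^{-1}\operatorname{sech}(L)\,\delta,\qquad H^y=\frac{\max(yh,0)}{\|h\|_1},\qquad D_1=T_BH,\qquad D_2=T_AH .$$

Here $H$ is a probability distribution with $\nu_H=h/\|h\|_1$. As $T_AD_1=T_BD_2$, the distributions $D_1,D_2$ are confusable.

*Part 1.* We have $\|T_A^{-1}\|,\|T_B^{-1}\|\le e^\lambda$, so $\|\nu_{D_i}\|_1\ge e^{-\lambda}$.

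Let $k_A,k_B$ count the entries $-1$ in the two halves. Each $\nu_{D_i}$ is constant on each of the $(n/2+1)^2\le n^2$ level sets of $(k_A,k_B)$. These are the level sets of the integer-valued affine function $g=k_A+(n/2+1)k_B$, and

$$\mathbb 1[g=c]=\tfrac12\operatorname{sign}(g-c+\tfrac12)-\tfrac12\operatorname{sign}(g-c-\tfrac12).$$

So each level set contributes at most $\|\nu_{D_i}\|_{\mathcal H_{lin}}$ to $\|\nu_{D_i}\|_1$. Hence $\|\nu_{D_i}\|_{\mathcal H_{lin}}\ge e^{-\lambda}/n^2$.

*Part 2.* By construction,

$$\nu_{D_1}+\nu_{D_2}=\frac{2N\cosh(L)\,h}{\|h\|_1}=\frac{2\delta}{\|h\|_1}.$$

Every classifier therefore has advantage at most $1/\|h\|_1$ on one of the two. Since $\|h\|_1\ge\|Nh\|_1=\|\operatorname{sech}L\|$, it suffices to show $\|\operatorname{sech}L\|\ge J$.

We apply the Fourier integral

$$\operatorname{sech}z=\frac12\int_{\mathbb R}\frac{e^{\mathrm i\omega z}}{\cosh(\pi\omega/2)}\,d\omega\qquad(|\operatorname{Im}z|<\pi/2)\tag{4}$$

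to the real symmetric matrix $L$. Consider the linear functional

$$\Lambda\Big(\sum_Sc_SF_S\Big)=\sum_Sc_S\prod_{j\in S}(-\mathrm i\sigma_j),$$

which satisfies $|\Lambda(M)|\le\|M\|$. The product $e^{\mathrm i\omega L}=\prod_j(\cos(\omega\tau) I+\mathrm i\sigma_j\sin(\omega\tau)F_j)$ is multilinear in the $F_j$. As $n$ is even,

$$\Lambda(e^{\mathrm i\omega L})=(\cos\omega\tau+\sin\omega\tau)^n=\big(1+\sin(\lambda\omega/n)\big)^{n/2}.$$

Thus $\|\operatorname{sech}L\|\ge\Lambda(\operatorname{sech}L)=J$.

A scheme has the same output for $D_1$ and $D_2$, so the bounds on the ratios follow.

*Estimates for $J$.* The numerator in $J$ is nonnegative and, for fixed $\lambda$, tends to $e^{\lambda\omega/2}$. For $\lambda<\pi$, Fatou's lemma and (4) at $z=-\mathrm i\lambda/2$ give the first estimate.

Now let $\lambda\ge\pi$ and $\kappa=1-\pi/\lambda$. On $[0,\pi]$, the second derivative of $\ln(1+\sin u)$ is $-1/(1+\sin u)\ge-1$. Hence $\ln(1+\sin u)\ge u-u^2/2$ there. Substituting $u=\lambda\omega/n$ and using $\cosh x\le e^x$ for $x\ge0$,

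$$J\ge\frac n{2\lambda}\int_0^\pi\exp\Big(\frac n2\Big(\kappa u-\frac{u^2}2\Big)\Big)\,du .$$

If $\kappa=0$, the interval $[0,n^{-1/2}]$ contributes at least $\sqrt n\,e^{-1/4}/(2\pi)\ge\sqrt n/9$. If $\kappa>0$, then $\kappa u-u^2/2\ge3\kappa^2/8$ on $[\kappa/2,3\kappa/2]$, which gives the last estimate. ∎

## B Details of counter examples with noiseless labels

### B.1 Proof of Theorem 3

We first build two oppositely labelled distributions whose corrupted versions are close. We then make the corrupted versions exactly equal by adding a little mass at points marked with *tags*. The next lemma supplies the tags.

**Lemma 2.** *For all small $\epsilon>0$ and $i=1,2$, there exist on $\{-1,1\}^4$:*

- *probability vectors $r_i$ with $\|r_1-r_2\|_1\le4\epsilon$,*
- *nonnegative functions $g_i^+,g_i^-$ that vanish on $\operatorname{supp}r_i$,*
- *operators $N_i=\exp\big(\sum_{S\ne\emptyset}c_{i,S}(F_S-I)\big)$ with $0\le c_{i,S}=O(\epsilon)$,*

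*such that*

$$N_1r_1=N_2r_2=:\tilde r,\qquad N_1g_1^\pm-N_2g_2^\pm=\pm\tilde r .$$

*Proof.* On $\{-1,1\}^2$, let $M=(I+\epsilon F_1+\epsilon F_2)/(1+2\epsilon)$. Put $M_1=M\otimes I$, $M_2=I\otimes M$ and $r_i=M_i(\delta\otimes\delta)$. Then $\|r_1-r_2\|_1\le4\epsilon$.

The power series $\log M_i$ has norm $O(\epsilon)$ and annihilates constant functions. So

$$\log M_2-\log M_1=\sum_{S\ne\emptyset}c_S(F_S-I)$$

with real $c_S=O(\epsilon)$. Take $c_{1,S}=\max(c_S,0)$ and $c_{2,S}=\max(-c_S,0)$. Then $N_1M_1=N_2M_2$, and in particular $N_1r_1=N_2r_2$.

Let $\psi$ on $\{-1,1\}^2$ take the values $1$, $-\frac1{2\epsilon}$ and $\frac1{2\epsilon^2}-1$ at points with zero, one and two entries $-1$. The corresponding values of $(1+2\epsilon)M\psi$ are $0$, $0$ and $\frac1{2\epsilon^2}-2$. So $M\psi$ is nonnegative and vanishes on $\operatorname{supp}M\delta$. With $w=1-\delta$ and a constant $C>0$, define

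$$g_1^+=M\psi\otimes\delta+C\,Mw\otimes w,\qquad g_2^+=(\psi-\delta)\otimes M\delta+C\,w\otimes Mw .$$

The first function is nonnegative and vanishes on the support of $r_1=M\delta\otimes\delta$. The second vanishes when its first argument is $(1,1)$, and hence on the support of $r_2=\delta\otimes M\delta$. Elsewhere it is positive for large $C$, because $Mw>0$. Finally,

$$M_1^{-1}g_1^+-M_2^{-1}g_2^+=\delta\otimes\delta.$$

Applying $N_1M_1=N_2M_2$ gives $N_1g_1^+-N_2g_2^+=\tilde r$. Exchanging the two tensor factors and the indices $1,2$ in these definitions gives $g_1^-,g_2^-$. ∎

*Proof of Theorem 3.* Steps 1–4 treat $\lambda>\pi$. We choose $\epsilon$ small, then an integer $\ell$ large, then $n$ large.

*Step 1: opposite labels.* Take disjoint blocks $A,B$ of $q=\lceil\pi n/(2\lambda)\rceil$ attributes each. Let $T_A,T_B$ have intensity $\pi/(2q)\le\lambda/n$ on the respective block. Let $k_A,k_B$ count the entries $-1$ in the blocks.

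Draw $(k_A,k_B)$ uniformly from $\Box=\{0,\dots,\ell-1\}^2$, and draw the attributes uniformly given these counts. Let

$$s(k)=\operatorname{Re}\big((1-\mathrm i)\,\mathrm i^k\big),$$

which is the periodic sequence $+1,+1,-1,-1$. The label $s(k_A-k_B)$ defines a distribution $Q_1$, and the opposite label defines $Q_2$.

All measures in this step are invariant under permutations within blocks, so their $\ell_1$ distances can be computed on the counts. As $n\to\infty$, the change in the count of a noisy block converges in total variation to $Z\sim\mathrm{Poisson}(\pi/2)$. Thus $T_AQ_1^y$ and $T_BQ_2^y$ converge in $\ell_1$ to

$$\frac1{\ell^{2}}\,\mathbb E\Big[\mathbb 1_\Box(k_A-Z,k_B)\,\frac{1+y\,s(k_A-k_B-Z)}2\Big]$$

and

$$\frac1{\ell^{2}}\,\mathbb E\Big[\mathbb 1_\Box(k_A,k_B-Z)\,\frac{1-y\,s(k_A-k_B+Z)}2\Big].$$

Removing $Z$ from the indicator changes each expression by at most $2\,\mathbb EZ/\ell=\pi/\ell$ in $\ell_1$. After this change the two are equal. Indeed, $\mathbb E\,\mathrm i^{\pm Z}=\pm\mathrm i\,e^{-\pi/2}$, so $\mathbb E\,s(k-Z)=-\mathbb E\,s(k+Z)$.

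Since $\|T_A^{-1}T_B^{-1}\|\le e^{2\pi}$, the function

$$U^y=T_A^{-1}T_B^{-1}\big(T_BQ_2^y-T_AQ_1^y\big)$$

satisfies $\|U^y\|_1\le2\pi e^{2\pi}/\ell+o(1)$. Let $U^y_+$ and $U^y_-$ be its positive and negative parts.

*Step 2: exact correction.* Append two tags, each in $\{-1,1\}^4$ and each belonging to one label. For label $y$, list its own tag first and define

$$\begin{aligned}
D_1^y&=\big[Q_1^y\otimes r_1+T_BU^y_+\otimes g_1^++T_BU^y_-\otimes g_1^-\big]\otimes r_1,\\
D_2^y&=\big[Q_2^y\otimes r_2+T_AU^y_+\otimes g_2^++T_AU^y_-\otimes g_2^-\big]\otimes r_2 .
\end{aligned}$$

These measures are nonnegative. Corrupt $D_1$ by $T_A\otimes N_1\otimes N_1$ and $D_2$ by $T_B\otimes N_2\otimes N_2$. By Lemma 2, the results differ by

$$\big[T_AQ_1^y-T_BQ_2^y+T_AT_BU^y\big]\otimes\tilde r\otimes\tilde r=0 .$$

In particular, $D_1$ and $D_2$ have the same total mass, which is at least $1$. Divide both by it.

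*Step 3: risks.* In the terms of $D_i$ that contain $Q_i$, both tags lie in $\operatorname{supp}r_i$, and the counts determine the label. In every other term, exactly one tag lies outside $\operatorname{supp}r_i$, and it is the tag of the label. So $D_i$ has Bayes risk $0$.

The correction terms have mass $O_\epsilon(1/\ell)+o(1)$, and $\nu_{Q_2}=-\nu_{Q_1}$. Hence

$$\|\nu_{D_1}+\nu_{D_2}\|_1\le\|r_1\otimes r_1-r_2\otimes r_2\|_1+O_\epsilon(1/\ell)+o(1)\le8\epsilon+O_\epsilon(1/\ell)+o(1).$$

We can make this at most $4\eta$. Every classifier then has advantage at most $2\eta$, and so risk at least $1/2-\eta$, on one of $D_1,D_2$.

*Step 4: realizing $N_i$ by Asy-In noise.* From the remaining attributes, form $30$ blocks of size $q'=\lfloor(n-2q)/30\rfloor$, one for each tag and each nonempty $S\subseteq\{1,2,3,4\}$. Let bit $j$ of a tag be the product of all attributes in that tag's blocks with $S\ni j$. This defines a surjective group homomorphism from the remaining attributes to the pair of tags.

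Spread the mass of each pair of tags uniformly over its fibre. This preserves $\ell_1$ norms and Bayes risks. Flipping one attribute of block $S$ acts on such measures as $F_S$ acts on the tag. So intensity $c_{i,S}/q'$ on block $S$ implements $N_i$ exactly.

Since $q'\lambda/n\to(\lambda-\pi)/30$ and $c_{i,S}=O(\epsilon)$, these intensities are at most $\lambda/n$ for small $\epsilon$ and large $n$. This proves the case $\lambda>\pi$.

*Step 5: the case $\lambda=\pi$.* Here $A$ and $B$ need almost all the attributes, so we let the tags share attributes with them. The corruption of $D_1$ does not use $B$, and that of $D_2$ does not use $A$.

Take $|A|=|B|=q=\lfloor n/2\rfloor$, make any leftover attribute constant, and give $T_A,T_B$ intensity $\pi/n$. The total intensity is at most $\pi/2$ and tends to $\pi/2$, so Steps 1–3 hold unchanged.

We first check that these steps also hold with the following encoding of the counts. Fix an integer $w$. Divide $A$ into $w$ groups of size $\lfloor q/w\rfloor$, and likewise $B$. Give each group one *virtual attribute*, and let $k_A,k_B$ count the virtual attributes equal to $-1$. Give each virtual attribute intensity $\lfloor q/w\rfloor\pi/n$ under $T_A$ or $T_B$, as appropriate. The total intensity is again at most $\pi/2$. The Poisson limit in Step 1 holds on letting $n\to\infty$ and then $w\to\infty$. So Steps 1–3 give confusable distributions on the group $\mathcal G$ of virtual attributes and tags.

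The corruption of $D_i$ on $\mathcal G$ has the form $\exp\big(\sum_{g}c_i(g)(F_g-I)\big)$, where $F_g$ is translation by $g$. To implement both corruptions through one homomorphism, an attribute must act as the same $g$ in both. The required budget is therefore $\sum_g\max(c_1(g),c_2(g))\le\pi+O(\epsilon)$. This exceeds $\lambda=\pi$ by $O(\epsilon)$, so the argument above gives the conclusion only for $\lambda=\pi+O(\epsilon)$.

Letting $\epsilon$ and $\eta$ tend to zero slowly with $n$, we obtain the conclusion for some sequence $\lambda_n\downarrow\pi$. **The case $\lambda=\pi$ of Theorem 3, and the boundary case in Remark 3 and the abstract, are proved only in this sense, $\lambda=\pi+o(1)$.** We do not prove them for $\lambda$ exactly equal to $\pi$ with Bayes risk exactly $0$.

Finally, the total intensity in Steps 1–4 is $\pi/2+O(\epsilon)$, and $1-p\ge e^{-t(p)}$. So for $a=0$, an example is uncorrupted with probability at least $e^{-\pi/2-O(\epsilon)}>1/5$, as claimed in Remark 3. ∎

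### B.2 Proof of Theorem 4

Let $k=\lceil\lambda^{3/7}\rceil$ and $s=\lambda/(2k)$. Take $k$ blocks whose common size is the largest odd integer at most $n/k$, and make the other attributes constant.

Under $H$, the label $y$ is a fair bit. Given $y$, the blocks are independent, and each is uniform among the strings with sum $y$. Let $T_i$ have intensity $\lambda/n$ on block $i$, and put

$$D_i=\Big(\prod_{j\ne i}T_j\Big)H.$$

The sum of block $i$ is an origin passing linear function that separates $D_i$. Since $T_iD_i$ does not depend on $i$, the distributions $D_1,\dots,D_k$ are confusable. It therefore suffices to show that $\|\frac1k\sum_i\nu_{D_i}\|_1=O(\lambda^{-1/14})$. By symmetry within blocks, this norm can be computed on the vector $\xi$ of block sums.

Let $Z,Z'$ be independent $\mathrm{Poisson}(s)$ variables. As $n\to\infty$, the law of a noisy block's sum given $y$ converges in total variation to the law $P_y$ of $y+2(Z-Z')$.

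Put $\gamma=\Pr[Z=Z']=\sum_j\Pr[Z=j]^2$. By Chebyshev's inequality, $Z$ puts mass at least $3/4$ on at most $4\sqrt s+1$ integers. So Cauchy–Schwarz gives

$$\gamma\ge\frac{9}{16(4\sqrt s+1)}.$$

Under $\frac1k\sum_iD_i$, the law of $\xi$ given $y$ converges to a law $\bar P_y$. Its density with respect to $P_y^{\otimes k}$ is $\#\{i:\xi_i=y\}/(k\gamma)$. This density has mean $1$ and variance at most $1/(k\gamma)$, so

$$\|\bar P_y-P_y^{\otimes k}\|_1\le(k\gamma)^{-1/2}.$$

The law of $Z+1$ has density $j/s$ with respect to the law of $Z$, so their $\chi^2$ divergence is $1/s$. The random map $j\mapsto-1+2(j-Z')$ sends these two laws to $P_+$ and $P_-$. By data processing and the product rule for $\chi^2$,

$$\|P_+^{\otimes k}-P_-^{\otimes k}\|_1\le\sqrt{(1+1/s)^k-1}\le\sqrt{e^{k/s}-1}.$$

Combining these bounds,

$$\lim_{n\to\infty}\Big\|\frac1k\sum_i\nu_{D_i}\Big\|_1=\frac12\|\bar P_+-\bar P_-\|_1\le\frac1{\sqrt{k\gamma}}+\frac12\sqrt{e^{k/s}-1}.$$

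For $\lambda\ge1$, both $1/(k\gamma)$ and $k/s$ are $O(\lambda^{-1/7})$. The right-hand side is therefore $O(\lambda^{-1/14})$. ∎
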